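# Generalized Score Matching for Regression without an Information Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching and its generalization to count data fit regression models without evaluating a normalizing constant. The existing fixed design theory assumes that the average information converges to a positive definite matrix. We remove this assumption. For every bounded design in Conway–Maxwell–Poisson or truncated Gaussian regression, each contrast that can be estimated consistently by any method is estimated by score matching with strong consistency, asymptotic normality and an exact law of the iterated logarithm. This holds for the global minimizer over a compact convex set, even when the objective is nonconvex and the rest of the parameter cannot be estimated. These results follow from an almost sure linearization for general smooth losses, which also covers maximum likelihood. For unbounded designs and losses with bounded derivatives, we give a sharp leverage condition for such a linearization.

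## 1 Introduction

Many regression models for counts or constrained responses have a normalizing constant with no closed form. Score matching (Hyvärinen, 2005, 2007) avoids this constant. Xu et al. (2022) extended the method to fixed design regression and introduced a generalized score matching loss for counts; see also Xu et al. (2025). Theorem 3 of the 2022 paper gives $\sqrt n$-consistency and asymptotic normality. Its Condition (C2) requires the average Hessian and the average score covariance to have positive definite limits. Later work addresses efficiency (Koehler et al., 2023; Nagai and Yano, 2026), finite sample bounds (Smedira et al., 2026) and, for pseudolikelihood, dependence (Deb, 2025). There too, information grows in proportion to the sample size.

Condition (C2) fails when a category becomes rare, when a covariate fades, or when two covariates become nearly collinear. Least squares needs no such condition. A coefficient is strongly consistent as soon as its own variance tends to zero (Lai et al., 1979). Drygas (1976) and Wu (1980) characterized weak consistency and the consistent directions, and Lai and Wei (1982) proved a law of the iterated logarithm.

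Less is known for nonlinear estimators. For generalized linear models, Fahrmeir and Kaufmann (1985) assume that the smallest eigenvalue of the information diverges, and for strong consistency they also compare it with the largest. Chen et al. (1999) treat strong consistency for canonical quasi-likelihood equations with bounded covariates under divergence alone. Wu (1981) and Jacob (2010) study nonlinear least squares, the latter allowing an asymptotically negligible nuisance term. He and Shao (1996) give almost sure representations of M-estimators under growth conditions on the design. In these results the whole fitted parameter is consistent. We know of no result that covers every estimable contrast under every bounded design, even for logistic regression.

This paper makes three contributions: (i) an almost sure linearization of the global minimizer for every bounded design; (ii) asymptotic normality, valid Wald tests, a strong Gaussian approximation and a law of the iterated logarithm for all estimable contrasts; and (iii) a sharp leverage condition for unbounded designs. The usual Taylor argument is unavailable, because the estimator need not approach the true parameter. We instead sort the observations by their leverage on arrival and control each group in its own norm.

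Section 2 describes the models and Section 3 states the results. Section 4 works through a design for which (C2) fails, and Section 5 concludes. All proofs are in the Appendix.

## 2 Regression-Type Models with an Arbitrary Fixed Design

Let $y_1,y_2,\dots$ be independent responses with fixed covariates $x_1,x_2,\dots$, and let $\theta\in\mathbb R^p$. Write the loss of observation $i$ as $\rho_i(X_i\theta)$. Here $X_i$ is a known matrix of fixed size, and the function $\rho_i$ depends on $y_i$. The estimator is any measurable choice of
$$
\hat\theta_n\in\arg\min_{\theta\in\Theta}L_n(\theta),\qquad L_n(\theta)=\sum_{i=1}^n\rho_i(X_i\theta),
$$
where $\Theta$ is compact and convex and contains the true value $\theta_0$ in its interior.

The first two examples are exponential families, with density proportional to $p_0(y)\exp\{\eta^\top T(y)\}$ and $\eta=X_i\theta$.

**Example 2.1 (Truncated Gaussian regression).** Let $y_i$ follow $N(Bx_i,\Lambda^{-1})$ conditioned on the positive orthant. We use the natural parameter $\theta=(\Lambda B,\Lambda)$ with $\Lambda\succ0$, so that $\eta=(b,\Lambda)$ with $b=\Lambda Bx_i$. Score matching after a logarithmic transformation of the response has loss
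$$
\rho=\sum_k\Big(s_k^2+2y_k\frac{\partial s_k}{\partial y_k}\Big),\qquad s_k=1+y_k(b-\Lambda y)_k,
$$
where $k$ runs over the coordinates of the response.

**Example 2.2 (Conway–Maxwell–Poisson regression).** Let the probability of $y\in\{0,1,\dots\}$ be proportional to $e^{yx_i^\top\beta}/(y!)^\nu$ with $\nu>0$. Then $\theta=(\beta,\nu)$ and $\eta=(x_i^\top\beta,\nu)$. The generalized score matching loss of Xu et al. (2022) is
$$
\rho=t_{y+1}^2+t_y^2-2t_{y+1},\qquad t_0=0,\qquad t_y=(1+e^{\eta_1}y^{-\eta_2})^{-1}\quad(y\ge1).
$$
It is not convex in $\eta$.

**Example 2.3 (General models).** Any loss $\rho(y_i\mid x_i,\theta)$ has the required form with $X_i=I_p$.

## 3 Score Matching without an Information Condition

### 3.1 Regularity conditions and estimable contrasts

We write $|z|$ for the Euclidean norm, $|z|_A=(z^\top Az)^{1/2}$, and $\|A\|$ for the operator norm. Put $\xi_i=\nabla\rho_i(X_i\theta_0)$, $K_i=\mathbb E\nabla^2\rho_i(X_i\theta_0)$ and $S_n=\sum_{i\le n}X_i^\top\xi_i$. Define
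$$
G_n=I+\sum_{i\le n}X_i^\top X_i,\qquad H_n=I+\sum_{i\le n}X_i^\top K_iX_i,\qquad V_n=I+\operatorname{Cov}(S_n).
$$
The identity is added so that designs of deficient rank are allowed. We use the following conditions.

**(B1)** $\sup_i\|X_i\|<\infty$.

**(B2)** There is a compact convex set $\Theta'$ containing $\Theta$ in its interior such that $\rho_i$ is three times continuously differentiable near $X_i\Theta'$. On $X_i\Theta'$, its derivatives of orders one to three are bounded by $M_i=M_i(y_i)$, where $\sup_i\mathbb EM_i^q<\infty$ for some $q>2$.

**(B3)** $\mathbb E\xi_i=0$ and $X_i^\top K_iX_i\succeq0$. For some $a>0$ and all $n$, $H_n\succeq aG_n$ and $V_n\succeq aG_n$.

**(B4)** $\ell_n(\theta):=\mathbb E\{L_n(\theta)-L_n(\theta_0)\}\ge a|\theta-\theta_0|_{G_n}^2-1/a$ for all $n$ and $\theta\in\Theta'$.

Condition (B2) is a version, uniform in $i$, of the smoothness and moment conditions of Xu et al. (2022). Conditions (B3) and (B4) say that the loss uses whatever information the design contains. They do not require $G_n$ to grow in any direction.

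Following Wu (1980), define
$$
\mathcal N=\Big\{z:\sum_{i=1}^\infty|X_iz|^2<\infty\Big\},\qquad \mathcal E=\mathcal N^\perp,
$$
and call $c^\top\theta$ *estimable* if $c\in\mathcal E$. The matrices $H_n^{-1}$ decrease to a limit $\Omega$. Put
$$
v_n(c)=c^\top H_n^{-1}c,\qquad \kappa_n=\|H_n^{-1}-\Omega\|^{1/2}.
$$
Then $\kappa_n\le1$ and $\kappa_n\to0$ for every design.

**Proposition 1.** *Under (B2) and (B3), $c\in\mathcal E$ if and only if $v_n(c)\to0$, or equivalently $c^\top G_n^{-1}c\to0$. For such $c$,*
$$
|H_n^{-1}c|\le\kappa_nv_n(c)^{1/2}.\tag{3.1}
$$

**Proposition 2.** *In Examples 2.1 and 2.2, Conditions (B1)–(B4) hold for every bounded sequence of covariates. They also hold for the negative log-likelihood of a minimal exponential family, provided that (B1) holds and the sets $X_i\Theta'$ lie in one compact subset of the interior of the natural parameter space. In all these models, if $c\notin\mathcal E$, then no estimator of $c^\top\theta$ is consistent throughout a neighbourhood of $\theta_0$.*

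### 3.2 Theoretical properties for bounded designs

Let $\Sigma_n=H_n^{-1}V_nH_n^{-1}$ and $\sigma_n^2(c)=c^\top\Sigma_nc$. The ratio $\sigma_n^2(c)/v_n(c)$ is bounded above and away from zero, uniformly in $n$ and $c\neq0$.

**Theorem 1.** *Suppose that (B1)–(B4) hold. Almost surely there is a finite $C_\omega$ such that, for all large $n$ and simultaneously for all $c\in\mathcal E$,*
$$
\big|c^\top(\hat\theta_n-\theta_0)+c^\top H_n^{-1}S_n\big|\le C_\omega\,\sigma_n(c)\,\kappa_n\log^4(2/\kappa_n).
$$

For inference, let $\hat H_n$ be $\nabla^2L_n(\hat\theta_n)$ plus the smallest nonnegative multiple of $I$ that makes $\hat H_n\succeq I$. With $\hat\xi_i=\nabla\rho_i(X_i\hat\theta_n)$, put
$$
\hat\Sigma_n=\hat H_n^{-1}\Big(\sum_{i\le n}X_i^\top\hat\xi_i\hat\xi_i^\top X_i\Big)\hat H_n^{-1}.
$$
Neither $\hat\theta_n$ nor $\hat\Sigma_n$ requires knowledge of $\mathcal E$.

**Theorem 2.** *Suppose that (B1)–(B4) hold.*

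*(a) If $Q$ has $k$ linearly independent columns in $\mathcal E$, then*
$$
(Q^\top\Sigma_nQ)^{-1/2}Q^\top(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I_k),
$$
$$
(\hat\theta_n-\theta_0)^\top Q(Q^\top\hat\Sigma_nQ)^{-1}Q^\top(\hat\theta_n-\theta_0)\xrightarrow{d}\chi^2_k.
$$

*(b) On an enlarged probability space there are independent vectors $\xi_i^*\sim N(0,\operatorname{Cov}\xi_i)$ such that almost surely, for all large $n$ and all $c\in\mathcal E$,*
$$
\Big|c^\top(\hat\theta_n-\theta_0)+c^\top H_n^{-1}\sum_{i\le n}X_i^\top\xi_i^*\Big|\le C_\omega\,\sigma_n(c)\,\kappa_n^{\gamma}.
$$
*Here $\gamma>0$ depends only on $q$.*

*(c) For every nonzero $c\in\mathcal E$, almost surely $c^\top\hat\theta_n\to c^\top\theta_0$ and, for either sign,*
$$
\limsup_{n\to\infty}\frac{\pm c^\top(\hat\theta_n-\theta_0)}{\{2\sigma_n^2(c)\log\log\sigma_n^{-2}(c)\}^{1/2}}=1.
$$

By Proposition 2, no method can estimate a larger set of contrasts consistently in Examples 2.1 and 2.2.

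To recover Theorem 3 of Xu et al. (2022) under (B2), take $X_i=I_p$. We read their conditions with two slips corrected: the Hessian of a minimized loss enters with a positive sign, and the average moment in their (C3) is bounded rather than vanishing. Their (C2) then says that $H_n/n\to\mathcal H\succ0$ and $V_n/n\to\mathcal V\succ0$. Together with correct specification this gives (B3), and Taylor's formula gives (B4) when $\Theta'$ is a small ball. Now $\mathcal E=\mathbb R^p$ and $\kappa_n\asymp n^{-1/2}$, and part (a) becomes their conclusion for the local minimizer,
$$
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\mathcal H^{-1}\mathcal V\mathcal H^{-1}).
$$

### 3.3 Theoretical properties for unbounded designs

The *arrival leverage* of observation $i$ is $h_i=\|X_iG_i^{-1}X_i^\top\|\in[0,1)$. When $h_i\to0$, let $h_{(m)}$ be the $m$th largest of these numbers.

**Theorem 3.** *Suppose that (B3) holds and $\lambda_{\min}(G_n)\to\infty$. Suppose that, on a ball of fixed radius about $X_i\theta_0$, the first three derivatives of $\rho_i$ are continuous and bounded by one nonrandom constant.*

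*(a) If $h_i\to0$ and*
$$
h_{(m)}=o\{(\log m)^{-2}\},\tag{3.2}
$$
*then almost surely $L_n$ has, for all large $n$, a local minimizer $\check\theta_n$ such that $\check\theta_n\to\theta_0$ and*
$$
|\check\theta_n-\theta_0+H_n^{-1}S_n|_{G_n}\to0.\tag{3.3}
$$

*(b) In (3.2), $o$ cannot be replaced by $O$. There is a binary regression, fitted by generalized score matching, that satisfies the other assumptions and has $h_i\asymp(\log i)^{-2}$, but in which, with positive probability, no sequence of stationary points satisfies (3.3).*

Condition (3.2) restricts how many observations have high leverage, but not when they arrive. By Lemma 2 below, it holds for every bounded design.

## 4 Case Study: A Covariate That Fades

Consider Example 2.2 with $x_i^\top\beta=\beta_1+\beta_2i^{-b}$ for a known $b>0$. This describes a transient effect after an intervention. The matrix $G_n/n$ has a singular limit, so (C2) fails for every $b$. Inverting $G_n$ gives the following orders for the standard errors $\sigma_n$.

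| | $\beta_1$ and $\nu$ | $\beta_2$ |
|---|---|---|
| $b<1/2$ | $n^{-1/2}$ | $n^{b-1/2}$ |
| $b=1/2$ | $n^{-1/2}$ | $(\log n)^{-1/2}$ |
| $b>1/2$ | $n^{-1/2}$ | not estimable |

For $b=1/2$, the largest fluctuations of $\hat\beta_2$ have exact order $(\log\log\log n/\log n)^{1/2}$. For $b>1/2$, no estimator of $\beta_2$ is consistent, and $\hat\theta_n$ may lie on the boundary of $\Theta$. Wald confidence regions for $(\beta_1,\nu)$ still have their nominal asymptotic coverage.

## 5 Conclusion

With bounded covariates, score matching has the property of least squares found by Lai et al. (1979): each estimable contrast is estimated consistently, however little is known about the others. The usual inference for that contrast also remains valid. Our results keep $p$ fixed and assume independent responses, and the statements about global minimizers use a compact parameter set. We have not optimized the logarithmic factor in Theorem 1 or the exponent $\gamma$.

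## Appendix

Below, $C$ denotes nonrandom constants and $C_\omega$ almost surely finite random constants. Neither depends on the running indices or vectors. We write $\|\cdot\|_r$ for the $L^r$ norm and $\delta_n=-H_n^{-1}S_n$, and we may assume $2<q\le3$. Both $H_n$ and $V_n$ lie between $aG_n$ and $CG_n$. For independent centred real variables and $r\ge2$, symmetrization and Khintchine's inequality give
$$
\Big\|\sum_iY_i\Big\|_r^2\le Cr\sum_i\|Y_i\|_r^2.\tag{A.1}
$$

**Proof of Proposition 1.** If $v_n(c)\to0$ and $z\in\mathcal N$, then $(c^\top z)^2\le v_n(c)|z|_{H_n}^2\to0$. Hence $c\in\mathcal E$.

For any $c$ and $m\le n$, we have $|H_n^{-1}c|_{H_m}^2\le v_n(c)\le|c|^2$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\Omega c\in\mathcal N$. If $c\in\mathcal E$, it follows that $\lim v_n(c)=c^\top\Omega c=0$. Then $\Omega c=0$, so $H_n^{-1}c=(H_n^{-1}-\Omega)c$ and
$$
|H_n^{-1}c|^2\le\kappa_n^2\,c^\top(H_n^{-1}-\Omega)c=\kappa_n^2v_n(c).\qquad\square
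$$

**Proof of Proposition 2.** In each model we may take all the sets $X_i\Theta'$ to lie in a compact convex subset $\mathcal K$ of the interior of the natural parameter space. We verify (B2) and the inequality
$$
\mathbb E_{\eta'}\{\rho(\eta)-\rho(\eta')\}\ge a_0|\eta-\eta'|^2,\qquad\eta,\eta'\in\mathcal K,\tag{A.2}
$$
for some $a_0>0$.

In Example 2.1, $\rho$ is quadratic in $\eta$ with coefficients polynomial in $y$, which gives (B2). By integration by parts, the left side of (A.2) equals
$$
\mathbb E_{\eta'}\sum_ky_k^2\{b-b'-(\Lambda-\Lambda')y\}_k^2.
$$
This is a positive definite quadratic form in $\eta-\eta'$ whose coefficients are continuous in $\eta'$. Compactness gives (A.2).

In Example 2.2, the first three derivatives of $t_y$ are bounded by $C(1+\log y)^3y^{-\eta_2}$, so $M_i$ may be taken constant. Let $p_y$ be the probabilities under $\eta'$. Since $t_y(\eta')=p_{y-1}/(p_{y-1}+p_y)$, the left side of (A.2) equals
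$$
\sum_{y\ge1}(p_{y-1}+p_y)\{t_y(\eta)-t_y(\eta')\}^2,
$$
as in Theorem 1 of Xu et al. (2022). The terms $y=1,2$ give (A.2), because $\eta\mapsto(t_1,t_2)$ is bi-Lipschitz on $\mathcal K$.

For the likelihood, $\rho=\Psi(\eta)-\eta^\top T(y)$, where the log normalizing constant $\Psi$ is smooth and strongly convex on $\mathcal K$. Both claims follow.

In each case (A.2), applied on a slightly larger compact set, gives $\mathbb E\xi_i=0$ and $K_i\succeq2a_0I$. Differentiating $\mathbb E_\eta\nabla\rho(\eta)=0$ gives $\operatorname{Cov}\{\xi_i,T(y_i)\}=-K_i$. By Cauchy–Schwarz, $\operatorname{Cov}(\xi_i)\succeq I/C$. Summing over $i$ proves (B3) and (B4).

If $c\notin\mathcal E$, there are arbitrarily small $z\in\mathcal N$ with $c^\top z\ne0$. Minus the logarithm of the Hellinger affinity between the laws with parameters $\eta$ and $\eta'$ is
$$
\tfrac12\{\Psi(\eta)+\Psi(\eta')\}-\Psi\{(\eta+\eta')/2\}\le C|\eta-\eta'|^2.
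$$
The product of the affinities under $\theta_0$ and $\theta_0+z$ is therefore positive. Products of equivalent measures with this property are equivalent (Kakutani, 1948). No statistic can converge in probability to different constants under two equivalent laws. $\square$

The theorems rest on three lemmas. The first is a maximal inequality that does not use (B1) or (B4). The covariance identity behind part (b) is classical for least squares; see Lai et al. (1979). The polynomial argument in part (a) is adapted from Culiuc and Treil (2019).

**Lemma 1.** *Let $\zeta_i$ be independent centred vectors, $r\ge q$ and $\mu=\sup_i\|\zeta_i\|_r$. If the $\zeta_i$ are Gaussian, one may take $\mu=\sup_i\|\zeta_i\|_2$. For $l=1,\dots,p$, put*
$$
S_n^\zeta=\sum_{i\le n}X_i^\top\zeta_i,\quad F_{nl}=H_n+lG_n,\quad Z_{nl}=c^\top F_{nl}^{-1}S_n^\zeta,\quad \tau_{nl}=c^\top F_{nl}^{-1}c\le v_n(c).
$$

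*(a) $c^\top H_n^{-1}S_n^\zeta=\sum_lw_{nl}Z_{nl}$ for nonrandom weights with $|w_{nl}|\le C$.*

*(b) For finitely many real numbers $b_n$,*
$$
\Big\|\sum_nb_nZ_{nl}\Big\|_r^2\le Cr\mu^2\sum_{m,n}b_mb_n\min(\tau_{ml},\tau_{nl}).
$$

*(c) Over any set of $n$ on which $\tau_{nl}$ stays in an interval of length $\lambda$, the oscillation of $Z_{nl}$ has $L^r$ norm at most $C\mu(r\lambda)^{1/2}$.*

*(d) For every $m\ge0$,*
$$
\Big\|\sup_{n\ge m}|c^\top H_n^{-1}S_n^\zeta|\Big\|_r\le C\mu\{rv_m(c)\}^{1/2},\qquad\Big\|\sup_{n\ge m}|H_n^{-1}S_n^\zeta|_{G_m}\Big\|_r\le C\mu r^{1/2}.
$$

**Proof.** (a) The adjugate of $H_n+tG_n$ is a polynomial in $t$ of degree at most $p-1$. Lagrange interpolation at $t=1,\dots,p$ gives $H_n^{-1}=\sum_lw_{nl}F_{nl}^{-1}$, where $w_{nl}$ is a fixed multiple of $\det F_{nl}/\det H_n$. This ratio is bounded by (B3).

(b) Drop the index $l$ and put $z_n=F_n^{-1}c$. Since $X_i^\top X_i\preceq F_i-F_{i-1}$ and $F_0\succeq0$,
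$$
\sum_i\Big|X_i\sum_{n\ge i}b_nz_n\Big|^2\le\sum_{m,n}b_mb_n\,z_m^\top F_{\min(m,n)}z_n=\sum_{m,n}b_mb_n\min(\tau_m,\tau_n).
$$
Now apply (A.1), or the moment formula for a normal variable.

(c) By monotone convergence it suffices to treat finite sets. Part (b) gives $\|Z_n-Z_m\|_r\le C\mu(r|\tau_n-\tau_m|)^{1/2}$. For each $k$, split the interval into $2^k$ equal parts, choose an index in each occupied part, and link it to the index chosen in the parent part. The largest increment over these links has $L^r$ norm at most $C\mu2^{k/r}(r2^{-k}\lambda)^{1/2}$. The sum over $k$ converges, uniformly in $r\ge q>2$.

(d) Parts (a)–(c) give the first bound. Applying it to the columns of $G_m^{1/2}$ gives the second. $\square$

For $j\ge1$, define
$$
I_j=\{i:2^{-j}<h_i\le2^{1-j}\},\qquad\Gamma_{j,n}=(G_n^{-1}+2^{-j}I)^{-1},\qquad|z|_{j,n}=|z|_{\Gamma_{j,n}}.
$$
Every $i$ with $X_i\ne0$ belongs to exactly one $I_j$. Also,
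$$
|z|_{j,n}\le\min(|z|_{G_n},\,2^{j/2}|z|).\tag{A.3}
$$
Part (a) of the next lemma is the elliptical potential count of bandit theory (Lattimore and Szepesvári, 2020, Chapter 19).

**Lemma 2.** *Under (B1) the following hold.*

*(a) $|I_j|\le Cj2^j$.*

*(b) $|X_iz|\le C2^{-j/2}|z|_{j,n}$ whenever $i\in I_j$ and $i\le n$.*

*(c) The integers $n\ge0$ split into at most $Cj$ intervals, called $j$-epochs, such that $\Gamma_{j,m}\preceq\Gamma_{j,n}\preceq2\Gamma_{j,m}$ throughout the epoch that starts at $m$.*

**Proof.** (a) Take $N$ elements of $I_j$ and add the matrices $X_i^\top X_i$ to $I$ in increasing order of $i$. The partial sum $A$ preceding $i$ satisfies $A\preceq G_i$. That step therefore multiplies the determinant by $\det(I+X_iA^{-1}X_i^\top)\ge1+2^{-j}$. Hence $(1+2^{-j})^N\le(1+CN)^p$, and so $N\le Cj2^j$.

(b) We have $\|X_i\Gamma_{j,n}^{-1}X_i^\top\|\le h_i+2^{-j}\|X_i\|^2\le C2^{-j}$.

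(c) The matrices $\Gamma_{j,n}$ increase with $n$ and lie between $I/2$ and $2^jI$. Group the $n$ by the value of $\lfloor\log_2\det\Gamma_{j,n}\rfloor$. Within a group, the eigenvalues of $\Gamma_{j,m}^{-1}\Gamma_{j,n}$ are at least one and have product at most two. $\square$

**Lemma 3.** *Assume (B1)–(B3). Let $U_i$ be independent centred matrices with uniformly bounded $q$th moments. Almost surely, for all $j,n,u,z$,*
$$
|\delta_n|_{j,n}\le C_\omega j,\qquad\sum_{i\in I_j}M_i\le C_\omega j2^j,\tag{A.4}
$$
$$
\Big|\sum_{i\in I_j,\,i\le n}u^\top X_i^\top U_iX_iz\Big|\le C_\omega j^{3/2}2^{-j/2}|u|_{j,n}|z|_{j,n}.\tag{A.5}
$$
*Consequently, for each $\varepsilon>0$,*
$$
\Big|\sum_{i\le n}z^\top X_i^\top U_iX_iz\Big|\le\varepsilon|z|_{G_n}^2+C_{\omega,\varepsilon}|z|^2.\tag{A.6}
$$

**Proof.** Consider a $j$-epoch starting at $m$. On it, $|\delta_n|_{j,n}\le\sqrt2|\delta_n|_{G_m}$. By Lemma 1(d), the supremum over the epoch exceeds $j$ with probability at most $Cj^{-q}$.

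Up to the end of the epoch, the martingale
$$
\sum_{i\in I_j,\,i\le n}\Gamma_{j,m}^{-1/2}X_i^\top U_iX_i\Gamma_{j,m}^{-1/2}
$$
has at most $Cj2^j$ terms, each of norm at most $C2^{-j}\|U_i\|$, by Lemma 2. By Doob's inequality and (A.1), its maximal norm has $L^q$ norm at most $Cj^{1/2}2^{-j/2}$. It therefore exceeds $j^{3/2}2^{-j/2}$ with probability at most $Cj^{-q}$.

There are at most $Cj$ epochs, and $\sum_jj^{1-q}<\infty$. The Borel–Cantelli lemma gives (A.5) and the first part of (A.4). The second part follows from Chebyshev's inequality and the same lemma, since $\sum_{i\in I_j}M_i$ has mean and variance at most $Cj2^j$.

For (A.6), sum (A.5) over $j$. Use the first bound in (A.3) for large $j$ and the second for the remaining $j$. $\square$

**Proof of Theorem 1.** *Step 1: expansion of the gradient.* Put $\Delta=\theta-\theta_0$, $U_i=\nabla^2\rho_i(X_i\theta_0)-K_i$ and
$$
R_n(\theta)=\nabla L_n(\theta)-H_n(\Delta-\delta_n).
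$$
Taylor's formula gives
$$
|u^\top R_n(\theta)|\le|u||\Delta|+\Big|\sum_{i\le n}u^\top X_i^\top U_iX_i\Delta\Big|+\sum_{i\le n}M_i|X_iu||X_i\Delta|^2.\tag{A.7}
$$
Suppose that $\theta\in\Theta$ and $|\Delta-\delta_n|_{G_n}\le b$. Then $|\Delta|_{j,n}\le b+C_\omega j$ by (A.3) and (A.4). By Lemmas 2(b) and 3, the indices in $I_j$ contribute at most $C_{\omega,b}\,j^32^{-j/2}|u|_{j,n}$ to (A.7). Hence
$$
|u^\top R_n(\theta)|\le C_{\omega,b}\sum_{j\ge1}j^3\min(|u|,\,2^{-j/2}|u|_{G_n}).\tag{A.8}
$$
The term $|u||\Delta|$ has been absorbed, using $|u|\le|u|_{G_n}$ and the compactness of $\Theta$. In particular, for such $\theta$,
$$
|\nabla L_n(\theta)|_{G_n^{-1}}\le C_{\omega,b}.\tag{A.9}
$$

*Step 2: location of the global minimizer.* Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put $\tilde\theta_n=\theta_0+\Pi\delta_n$. By Lemma 1(d) and Proposition 1, almost surely $\sup_n|\delta_n|<\infty$ and $\tilde\theta_n\to\theta_0$. On the finite dimensional space $\mathcal N$, $\sup_n|z|_{G_n}$ is a finite norm. Thus
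$$
|\tilde\theta_n-\theta_0-\delta_n|_{G_n}\le C|\delta_n|\le C_\omega,
$$
and (A.9) applies to $\tilde\theta_n$ for large $n$.

Applying (A.6) to $(M_i-\mathbb EM_i)I$ gives
$$
\sum_{i\le n}M_i|X_iz|^2\le C|z|_{G_n}^2+C_\omega|z|^2.
$$
Up to a nonrandom factor, this bounds the Lipschitz constants of $z^\top\nabla^2L_n(\cdot)z$ and $z^\top\nabla^2\ell_n(\cdot)z$. Apply (A.6) also to the centred Hessians at each point of a finite $\varepsilon$-net of $\Theta'$. It follows that, whenever $\theta,\theta'\in\Theta'$ and $|\theta-\theta'|\le\varepsilon$,
$$
|z^\top\{\nabla^2L_n(\theta)-\nabla^2\ell_n(\theta')\}z|\le C\varepsilon|z|_{G_n}^2+C_{\omega,\varepsilon}|z|^2.
$$

Fix $\varepsilon$ with $C\varepsilon\le a/2$ and put $z=\hat\theta_n-\tilde\theta_n$. For large $n$, we have $|\tilde\theta_n-\theta_0|\le\varepsilon$, $\theta_0+z\in\Theta'$ and $|z|\le C$. Since $\ell_n$ and its gradient vanish at $\theta_0$,
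$$
\begin{aligned}
0\ge L_n(\hat\theta_n)-L_n(\tilde\theta_n)&=z^\top\nabla L_n(\tilde\theta_n)+\int_0^1(1-t)\,z^\top\nabla^2L_n(\tilde\theta_n+tz)z\,dt\\
&\ge-C_\omega|z|_{G_n}+\ell_n(\theta_0+z)-\tfrac a2|z|_{G_n}^2-C_\omega.
\end{aligned}
$$
By (B4), $|z|_{G_n}\le C_\omega$. Therefore
$$
|\hat\theta_n-\theta_0-\delta_n|_{G_n}\le C_\omega,\tag{A.10}
$$
and (A.8) and (A.9) apply to $\hat\theta_n$.

*Step 3: the boundary.* The gradient $g=\nabla L_n(\hat\theta_n)$ need not vanish. However, convexity of $\Theta$ gives $g^\top(\theta-\hat\theta_n)\ge0$ for all $\theta\in\Theta$. For large $n$, $\Theta$ contains a ball of fixed radius $r_0$ about $\tilde\theta_n$. If $g\neq0$, taking $\theta=\tilde\theta_n-r_0g/|g|$ gives
$$
r_0|g|\le|g|_{G_n^{-1}}|z|_{G_n}\le C_\omega.
$$

Now let $c\in\mathcal E$, scaled so that $v_n(c)=1$, and put $u=H_n^{-1}c$. Then $|u|\le\kappa_n$ by (3.1), and $|u|_{G_n}\le C$. By (A.8),
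$$
|c^\top(\hat\theta_n-\theta_0-\delta_n)|=|u^\top g-u^\top R_n(\hat\theta_n)|\le C_\omega\sum_{j\ge1}j^3\min(\kappa_n,2^{-j/2}).
$$
The last sum is at most $C\kappa_n\log^4(2/\kappa_n)$. $\square$

**Proof of Theorem 2.** *Part (a).* Take any nonrandom $c_n\in\mathcal E$ with $v_n(c_n)=1$, and put $u=H_n^{-1}c_n$. Then
$$
\operatorname{Var}(u^\top S_n)=\sigma_n^2(c_n)-|u|^2,\qquad\sum_{i\le n}\mathbb E|\xi_i^\top X_iu|^q\le C|u|^{q-2}|u|_{G_n}^2\to0.\tag{A.11}
$$
Lyapunov's theorem, Theorem 1 and the Cramér–Wold device give the first limit.

For the second limit, it suffices by polarization to show that $c_n^\top(\hat\Sigma_n-\Sigma_n)c_n\to0$ in probability. By (A.10) and the estimates of Step 1, for all $z,z'$,
$$
|z^\top\{\nabla^2L_n(\hat\theta_n)-H_n\}z'|\le|z||z'|+C_\omega\sum_jj^22^{-j/2}|z|_{j,n}|z'|_{j,n}.\tag{A.12}
$$
Taking $z=z'$ and arguing as for (A.6), we get $\nabla^2L_n(\hat\theta_n)\succeq H_n/2-C_\omega I$. The multiple of $I$ added in $\hat H_n$ is therefore bounded. Since also $\hat H_n\succeq I$, we obtain $\hat H_n\succeq G_n/C_\omega$.

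Taking $z'=u$ in (A.12) gives $|(\hat H_n-H_n)u|_{G_n^{-1}}\to0$. Hence $\hat u=\hat H_n^{-1}c_n$ satisfies $|\hat u-u|_{G_n}\to0$ almost surely.

The variable $\bar M_n=\sum_{i\le n}M_i^2\|X_iG_n^{-1/2}\|^2$ has bounded mean. Also $|\hat\theta_n-\theta_0|_{G_n}=O_p(1)$, by (A.10) and Lemma 1(d). Thus
$$
\Big\{\sum_{i\le n}(\hat\xi_i^\top X_i\hat u-\xi_i^\top X_iu)^2\Big\}^{1/2}\le\bar M_n^{1/2}\big(|\hat u-u|_{G_n}+C|u|\,|\hat\theta_n-\theta_0|_{G_n}\big)=o_p(1).
$$
Finally, $\sum_{i\le n}(\xi_i^\top X_iu)^2-\sigma_n^2(c_n)\to0$ in $L^{q/2}$, by (A.11) and the von Bahr–Esseen inequality. This proves (a).

*Part (b).* We first record a coupling bound. Let $\zeta_i$ be independent centred vectors in $\mathbb R^p$, and put $\lambda=\sum_i\mathbb E|\zeta_i|^q$. Smoothing a 1-Lipschitz function by $N(0,s^2I)$ changes it by at most $Cs$. The second order Taylor remainder of the smoothed function at an increment $x$ is at most $Cs^{1-q}|x|^q$. Lindeberg replacement with $s=\lambda^{1/q}$, followed by Kantorovich duality, couples $\sum_i\zeta_i$ to a centred Gaussian vector of the same covariance with mean error at most $C\lambda^{1/q}$.

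Put $\alpha=1/2-1/q$. Cut $I_j$ into at most $Cj2^{\alpha j/2}$ runs of consecutive elements, each contained in one $j$-epoch and of size at most $\lceil2^{j-\alpha j/2}\rceil$. For a run in the epoch starting at $m$, apply the coupling to $\zeta_i=\Gamma_{j,m}^{-1/2}X_i^\top\xi_i$. Since $\|\zeta_i\|_q\le C2^{-j/2}$, the mean error is at most $C2^{-\alpha j}$. Generate the $\xi_i^*$ in the run from their conditional law given the Gaussian sum. Do this independently for all runs and all $j$.

The errors of the completed runs in $I_j$ have total mean at most $Cj2^{-\alpha j/2}$. Within one run, the largest partial sum of the $\zeta_i$, or of their Gaussian counterparts, has $L^q$ norm at most $C2^{-\alpha j/4}$. The maximum over all runs therefore has mean at most $Cj2^{-\alpha^2j/2}$. Since $\Gamma_{j,n}^{-1}$ decreases in $n$, the variable
$$
E_j=\sup_n\Big|\sum_{i\in I_j,\,i\le n}X_i^\top(\xi_i-\xi_i^*)\Big|_{\Gamma_{j,n}^{-1}}
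$$
has mean at most $Cj2^{-\alpha^2j/2}$.

With $\gamma=\alpha^2/2$, it follows that $E_j\le C_\omega2^{-\gamma j/2}$. For $c\in\mathcal E$ with $v_n(c)=1$, (3.1) and (A.3) give
$$
\Big|c^\top H_n^{-1}\sum_{i\le n}X_i^\top(\xi_i-\xi_i^*)\Big|\le C_\omega\sum_j2^{-\gamma j/2}\min(1,2^{j/2}\kappa_n)\le C_\omega\kappa_n^\gamma.
$$
Together with Theorem 1, this proves (b).

*Part (c).* By (b), it suffices to treat the Gaussian sequence $Z_n=c^\top H_n^{-1}\sum_{i\le n}X_i^\top\xi_i^*$. Its standard deviation $s_n$ satisfies $s_n/\sigma_n(c)\to1$. Let
$$
\mathcal T_k=\{n:2^{-k-1}<v_n(c)\le2^{-k}\}.
$$
On $\mathcal T_k$ we have $s_n\asymp2^{-k/2}$ and $\log\log\sigma_n^{-2}(c)\sim\log k$ as $k\to\infty$.

For the upper bound, fix $\varepsilon>0$. Split $\mathcal T_k$ into at most $C_\varepsilon$ cells on which each $w_{nl}$ varies by at most $\varepsilon$ and each $\tau_{nl}$ by at most $\varepsilon^22^{-k}$. By Lemma 1, the oscillation of $Z_n$ on a cell has $L^r$ norm at most $C\varepsilon r^{1/2}2^{-k/2}$. In particular, $s_n$ varies there by at most $C\varepsilon2^{-k/2}$.

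Markov's inequality with $r=2\log k$ and the Borel–Cantelli lemma show that all these oscillations are eventually at most $C\varepsilon(2^{-k}\log k)^{1/2}$. For one chosen index in each cell, the normal tail bound gives $|Z_n|\le(1+\varepsilon)s_n(2\log k)^{1/2}$ eventually. Letting $\varepsilon\downarrow0$ proves the upper bound, and hence strong consistency.

For the lower bound, note that
$$
v_n(c)-v_{n+1}(c)\le|H_n^{-1}c|^2_{H_{n+1}-H_n}\le C\kappa_n^2v_n(c).
$$
So $\mathcal T_k$ contains some $n_k$ for every large $k$. Put $Y_k=Z_{n_k}/s_{n_k}$. By Lemma 1(a) and (b),
$$
\operatorname{Var}\Big(\sum_kb_kY_k\Big)\le C\sum_{k,k'}|b_kb_{k'}|2^{-|k-k'|/2}\le C\sum_kb_k^2.
$$
The correlation matrix of the $Y_k$ thus has bounded operator norm, so each $Y_k$ has correlation above $\varepsilon$ with at most $C/\varepsilon^2$ others. Hence $[2^m,2^{m+1})$ contains at least $\varepsilon^22^m/C$ indices whose pairwise correlations are at most $\varepsilon$.

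By the Sudakov–Fernique inequality, the maximum of these $Y_k$ has mean at least $\{1-o(1)\}\{2(1-\varepsilon)m\log2\}^{1/2}$. By Gaussian concentration, it falls more than $\varepsilon m^{1/2}$ below its mean with probability at most $e^{-\varepsilon^2m/2}$. The Borel–Cantelli lemma and $\varepsilon\downarrow0$ give the lower bound. Symmetry gives the other sign. $\square$

**Proof of Theorem 3.** *Part (a).* Lemma 1 applies with one value of $\mu$ for all $r\ge3$. It gives $\delta_n\to0$ almost surely, and
$$
\mathbb P\Big(\sup_{n\ge m}|\delta_n|_{G_m}^2>x\Big)\le Ce^{-x/C}.\tag{A.13}
$$
Let $J_j=\{0\}\cup I_1\cup\dots\cup I_j$. By (3.2), $\log|J_j|=o(2^{j/2})$. Given $n$, let $m_j$ be the largest element of $J_j$ not exceeding $n$, and put $A_j=G_{m_j}$. Then $A_j\preceq A_{j+1}\preceq G_n$. For $i\in I_j$ with $i\le n$, the numbers $\|X_iA_j^{-1/2}\|^2$ are at most $2^{1-j}$ and have sum at most $p$.

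Fix $\varepsilon\in(0,1)$, put $b_j=\varepsilon2^{j/2}$, and let $U_i$ be as in (A.7). We claim that almost surely there is $k$ such that, for all $j\ge k$ and all $n$,
$$
\Big\|\sum_{i\in I_j,\,i\le n}A_j^{-1/2}X_i^\top U_iX_iA_j^{-1/2}\Big\|\le2^{-j/2}b_j^{1/2},\qquad\delta_n^\top(G_n^{-1}+4^{-j}A_j^{-1})^{-1}\delta_n\le b_j.\tag{A.14}
$$

To see this, fix $j$ and the value of $m_j$. The first matrix then does not depend on $n$, and by Hoeffding's inequality its bound fails with probability at most $Ce^{-b_j/C}$. The matrices in the second bound increase with $n$, lie between $A_j/2$ and $4^jA_j$, and are at most $G_n$. They split into $Cj$ epochs as in Lemma 2(c). By (A.13), the second bound fails with probability at most $Cje^{-b_j/C}$. The claim follows because $\sum_j|J_j|\,je^{-b_j/C}<\infty$.

We next show that (A.14) implies
$$
\sum_{j\ge k}b_j^{-1/2}|\delta_n|_{A_j}\le C,\tag{A.15}
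$$
where $C$ depends only on $p$. For this step, choose coordinates in which $G_n=I$. The second quantity in (A.14) is the minimum of $|\delta'|^2+4^j|\delta''|_{A_j}^2$ over all decompositions $\delta_n=\delta'+\delta''$. Put
$$
P_j=(I+2^{-j}A_j^{-1})^{-1}\quad(j\ge k),\qquad P_{k-1}=0,\qquad D_j=P_j-P_{j-1}\succeq0.
$$
Since $D_j\preceq(\operatorname{tr}D_j)I$, $D_j\preceq2^jA_j$ and $A_j\preceq2P_j$,
$$
|\delta_n|_{D_j}\le\{(\operatorname{tr}D_j)^{1/2}+2^{-j/2}\}b_j^{1/2},\qquad|\delta_n|_{A_j}\le\sqrt2\sum_{l=k}^j|\delta_n|_{D_l}.
$$

As $b_j$ grows geometrically, (A.15) will follow from $\sum_j(\operatorname{tr}D_j)^{1/2}\le C$. We have $\operatorname{tr}D_k\le p$. For $j>k$, each ordered eigenvalue $\lambda_j$ of $2^jA_j$ satisfies $\lambda_j\ge2\lambda_{j-1}$. Its contribution to $\operatorname{tr}D_j$ is
$$
\frac{\lambda_j}{1+\lambda_j}-\frac{\lambda_{j-1}}{1+\lambda_{j-1}}\le\min(1,\lambda_j,1/\lambda_{j-1}).
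$$
The square roots of these bounds are dominated by two geometric series and at most one further term. This proves (A.15).

Enlarge $k$ so that $b_k\ge1$, and let $|\Delta-\delta_n|_{G_n}\le1$. Then (A.15) also holds for $\Delta$, with a larger $C$. For $i\in I_j$ with $j\ge k$ and $i\le n$, it gives $|X_i\Delta|\le C2^{-k/4}$. For the finitely many remaining $i$ with $X_i\neq0$, we have $X_i\Delta\to0$, since $\Delta\to0$ uniformly on these ellipsoids. Hence (A.7) is valid when $k$ is large enough and $n$ is large.

For $|u|_{G_n}\le1$, the sets $I_j$ with $j\ge k$ contribute to (A.7) at most
$$
C\sum_{j\ge k}2^{-j/2}\big(b_j^{1/2}|\Delta|_{A_j}+|\Delta|_{A_j}^2\big)=C\varepsilon\sum_{j\ge k}\big(b_j^{-1/2}|\Delta|_{A_j}+b_j^{-1}|\Delta|^2_{A_j}\big)\le C\varepsilon.
$$
The other terms tend to zero. Since $\varepsilon$ is arbitrary, the supremum $r_n$ of $|R_n|_{G_n^{-1}}$ over the ellipsoid tends to zero almost surely.

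At a minimizer of $L_n$ over the ellipsoid, $z=\Delta-\delta_n$ satisfies
$$
0\ge z^\top\nabla L_n\ge a|z|_{G_n}^2-r_n|z|_{G_n}.
$$
Thus $|z|_{G_n}\le r_n/a$. The minimizer is eventually interior and satisfies (3.3).

*Part (b).* Let $\mathbb P(y_i=1)=\pi(x_i\theta)$, where $\pi(\eta)=(1+e^{-1-\eta})^{-1}$ and $\theta_0=0$. For binary responses, the generalized score matching loss reduces to $\{y-\pi(\eta)\}^2-1$. It has bounded derivatives and satisfies (B3).

Arrange the design in consecutive blocks $k\ge2$. Block $k$ has $N_k=\lceil\log^2k\rceil$ observations, each with $x_i=2^{k/2}$. Then $h_i\asymp1/N_k\asymp(\log i)^{-2}$.

Let $n$ be the last index of block $k$. Put $a_i=x_i/G_n^{1/2}$ and $e_i=y_i-\pi(0)$. On block $k$, the $a_i$ have a common value $a_*\sim(2N_k)^{-1/2}$. Summing over the blocks gives
$$
\sum_{i\le n}a_i^3\sim\varsigma a_*,\qquad\varsigma=(2-2^{-1/2})^{-1}\ne2/3.
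$$

Let $\mathcal A_k$ be the event that the sum of the $e_i$ over block $k$ lies in $[\lambda N_k^{3/4},2\lambda N_k^{3/4}]$. For a small fixed $\lambda>0$, Stirling's formula gives $\mathbb P(\mathcal A_k)\ge k^{-1/2}$ for large $k$. These events are independent, so infinitely many of them occur almost surely.

Let $\mathcal B_k$ be the event that the sums of $a_i^le_i$ over the earlier blocks are at most $2a_*^{l-1}$ in absolute value, for $l=1,2,3$. By Chebyshev's inequality, $\mathbb P(\mathcal B_k)\ge1/2$. The event $\mathcal B_k$ is independent of $\mathcal A_k,\mathcal A_{k+1},\dots$. Decomposing according to the last $\mathcal A_k$ that occurs, we obtain, for any finite range of $k$,
$$
\mathbb P\Big\{\bigcup_k(\mathcal A_k\cap\mathcal B_k)\Big\}\ge\tfrac12\mathbb P\Big(\bigcup_k\mathcal A_k\Big).
$$
Therefore $\mathcal A_k\cap\mathcal B_k$ occurs infinitely often with probability at least $1/2$.

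On $\mathcal A_k\cap\mathcal B_k$, the sum $W=\sum_{i\le n}a_ie_i$ satisfies
$$
a_*W^2\asymp1,\qquad\sum_{i\le n}a_i^2e_i=a_*\{W+O(1)\},\qquad\sum_{i\le n}a_i^3e_i=O(a_*^2W).
$$
Write $t=G_n^{1/2}\theta$, $\pi_1=\pi'(0)$ and $\pi_2=\pi''(0)\ne0$. Relation (3.3) would require $t=W/\pi_1+o(1)$. At any such $t$, Taylor expansion gives
$$
\begin{aligned}
-\frac12\frac{dL_n}{dt}&=\pi_1W-\pi_1^2t+\pi_2t\sum_{i\le n}a_i^2e_i-\frac32\pi_1\pi_2t^2\sum_{i\le n}a_i^3+o(1)\\
&=\frac{\pi_2}{\pi_1}\Big(1-\frac32\varsigma\Big)a_*W^2+o(1).
\end{aligned}
$$
This is bounded away from zero, so such a point is not stationary. $\square$

## References

Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.* 27, 1155–1163.

Culiuc, A. and Treil, S. (2019). The Carleson embedding theorem with matrix weights. *Int. Math. Res. Not.* 2019, 3301–3312.

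Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Drygas, H. (1976). Weak and strong consistency of the least squares estimators in regression models. *Z. Wahrsch. Verw. Gebiete* 34, 119–127.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* 13, 342–368.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. *Ann. Statist.* 24, 2608–2630.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Statist. Data Anal.* 51, 2499–2512.

Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear stochastic regression models. *Ann. Statist.* 38, 566–597.

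Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* 49, 214–224.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *International Conference on Learning Representations*.

Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.* 9, 343–361.

Lai, T. L. and Wei, C. Z. (1982). A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. *Ann. Probab.* 10, 320–335.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: a canonical decomposition via score matching. arXiv:2603.12843.

Smedira, D., Jayakumar, A., Misra, S., Vuffray, M. and Lokhov, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

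Wu, C.-F. (1980). Characterizing the consistent directions of least squares estimates. *Ann. Statist.* 8, 789–801.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9, 501–513.

Xu, J., Scealy, J. L., Wood, A. T. A. and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.

Xu, J., Scealy, J. L., Wood, A. T. A. and Zou, T. (2025). Generalized score matching. *J. Multivariate Anal.* 210, 105473.
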